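# Riemannian stochastic variance reduction without Lipschitz gradients on Grassmann manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced methods for non-convex finite sums assume that the sampled losses have Lipschitz gradients. The Karcher mean problem on the Grassmann manifold, one of the first applications of these methods, violates this assumption: its gradients jump at the cut locus of every data point. This paper shows that the one-sided descent inequality suffices. In dimension $D$, the proposed algorithm finds a point with gradient norm at most $\epsilon$ for an average of $N$ such losses using $\tilde O(N+\sqrt N D^{3/4}\epsilon^{-2})$ gradient evaluations, or $\tilde O(\sqrt D\,\epsilon^{-3})$ regardless of $N$. Thus the smooth rates in $N$ and $\epsilon$ are attainable with discontinuous gradients, and for the Karcher mean of arbitrary data. The previous guarantee for this class is $O(\min\{N\epsilon^{-2},\epsilon^{-4}\})$. We also prove a lower bound for all randomized algorithms, valid from polylogarithmic dimension on. It shows that the complexity for large $N$ is $\tilde\Theta(\min\{\sqrt D\,\epsilon^{-3},\epsilon^{-4}\})$, and that variance reduction cannot help when $N\le D$.

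## 1 Introduction

Consider the minimization of $f=\frac1N\sum_{n=1}^N f_n$ over a Riemannian manifold, where the goal is a point with gradient norm at most $\epsilon$. Steepest descent (R-SD) needs $O(N\epsilon^{-2})$ gradients of individual losses, and stochastic gradient descent (R-SGD) needs $O(\epsilon^{-4})$. The proofs of both bounds use only a quadratic *upper* bound on $f$ [1, 2].

Variance reduction improves on both methods. Kasai, Sato and Mishra [3] and Zhang, Reddi and Sra [4] carried the SVRG algorithm [5] to manifolds. Recursive and nested estimators later reached $\tilde O(\min\{N+\sqrt N\epsilon^{-2},\epsilon^{-3}\})$ [6, 7, 8], which is optimal for smooth problems [6, 9, 10]. These results require the sampled gradients to be Lipschitz, at least in mean square. Extensions to composite and difference-of-convex problems keep this requirement for the sampled terms [11, 12]. Analyses with separate upper and lower Hessian bounds need both to be finite [13]. Methods for general Lipschitz losses [14] make a convex combination of gradients from a $\delta$-ball small. That criterion is weaker than ours, and its cost is again $\epsilon^{-4}$ when $\delta\approx\epsilon$.

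The work [3] shows why this matters. One of its three test problems is the Karcher mean on the Grassmann manifold. There the gradient of each loss is discontinuous along a hypersurface, so the Lipschitz assumption cannot hold globally. Existing theory avoids the difficulty by confining the data and the iterates to a small ball [15]. What holds for all data is the quadratic upper bound, also called semiconcavity (see, e.g., [16]). We therefore ask whether variance reduction is possible under that bound alone.

This paper answers the question. The answer is yes when $N$ exceeds the dimension by more than logarithmic factors, and no when $N$ is below the dimension. To our knowledge, this is the first improvement over R-SD and R-SGD for this class. Two observations lead to the algorithm.

1. A large change in the sampled gradients implies that a *random* step decreases $f$. If half of the steps are random, the total variation of the sampled gradients along the path is paid for by the decrease of $f$.
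2. A polylogarithmic number of random function evaluations bounds the oscillation of a loss's gradient over a whole ball. Either these bounds are small on average and serve as sampling weights, or one of the evaluated points gives a large decrease.

Several tools come from earlier work: nested and binary-tree estimators [7, 17], importance sampling by smoothness constants [18], and optimization in a fixed tangent space [19]. The first observation is related to the use in [20] of the Laplacian of a convex function to control its gradient. Our weights estimate the openings of touching paraboloids, a notion from elliptic regularity theory [21]. The lower bound uses the sequential hiding of [22], and it spreads a weak signal over many losses as in [10].

Section 2 gives the setting, Section 3 the algorithm, and Section 4 the main results. Section 5 compares the bounds. Complete proofs are in Sections A to C of the supplementary material.

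## 2 Grassmann manifold and nonsmooth problems on Grassmann manifold

**Grassmann manifold.** Let $\mathcal M={\rm Gr}(r,d)$, where $r\le d/2$ without loss of generality. Its dimension is $D=r(d-r)$. A point is represented by a $d\times r$ matrix $U$ with $U^TU=I$, and a tangent vector by a matrix $\xi$ with $U^T\xi=0$ [23]. The metric is the Frobenius inner product, with norm $\|\cdot\|$. We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms. The exponential mapping is
$$
{\rm Exp}_U\xi=\exp(\xi U^T-U\xi^T)\,U,
$$
and the injectivity radius is $\pi/2$. By ${\rm Log}_UQ$ we mean a shortest $\xi$ with ${\rm Exp}_U\xi=Q$, with ties broken by a fixed rule.

**Assumption 1.** Each $f_n$ is continuous and comes with a measurable vector field $g_n$ such that
$$
f_n({\rm Exp}_U\xi)\le f_n(U)+\langle g_n(U),\xi\rangle+\tfrac L2\|\xi\|^2\qquad\text{for all }U,\xi. \tag{1}
$$
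With $g=\frac1N\sum_n g_n$, we have $\|g_n-g\|\le G$ everywhere. The initial point satisfies $f(U^0)-\inf f\le\Delta$.

Wherever $f_n$ is differentiable, $g_n$ is its gradient. No continuity of $g_n$ is assumed. The bound $G$ is no restriction, because (1) implies it with $G=\pi\sqrt r L$ (Lemma A.2). We may thus always take $G\le\pi\sqrt rL$.

A *query* returns $f_n(U)$ and $g_n(U)$ for a chosen pair $(n,U)$. A point $U$ is *$\epsilon$-stationary* if $\|g(U)\|\le\epsilon$. Throughout,
$$
K=L\Delta/\epsilon^2,
$$
and $\tilde O$ hides powers of logarithms of $N$, $D$, $K$ and $G/\epsilon$.

**Problems on Grassmann manifold.** For the Karcher mean of $Q_1,\dots,Q_N$, we have
$$
f_n(U)=\tfrac12{\rm dist}(U,Q_n)^2,\qquad g_n(U)=-{\rm Log}_UQ_n .
$$
The field $g_n$ jumps across $\{\det(U^TQ_n)=0\}$. However, ${\rm Exp}_U$ is 1-Lipschitz (Lemma A.1), so $f_n({\rm Exp}_U\xi)\le\frac12\|\xi-{\rm Log}_UQ_n\|^2$. Hence Assumption 1 holds for *all* data, with $L=1$, $G=\pi\sqrt r$ and $\Delta=\pi^2r/8$.

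Inequality (1) is preserved by pointwise minima, which gives nonsmooth versions of the other two problems in [3]. The trimmed PCA loss $\min\{\|x_n-UU^Tx_n\|^2,\tau\}$ satisfies it with $L=2\|x_n\|^2$. The matrix completion loss with bounded coefficients, $\min_{\|a\|\le B}\|\mathcal P_{\Omega_n}(Ua-x_n)\|^2$, satisfies it with $L=6B^2$ if $\|\mathcal P_{\Omega_n}x_n\|\le B$. Both constants follow by differentiating twice along a geodesic, on which $\|\dot U\|_2\le\|\xi\|$ and $\|\ddot U\|_2\le\|\xi\|^2$.

## 3 Riemannian perturbed variance reduced gradient on Grassmann manifold

**Variance reduction in a tangent space.** Each epoch starts from a snapshot $\tilde U$ and works in $T_{\tilde U}\mathcal M\cong\mathbb R^D$ with
$$
F_n=f_n\circ{\rm Exp}_{\tilde U},\qquad \hat g_n(x)=({\rm D\,Exp}_{\tilde U}(x))^*\,g_n({\rm Exp}_{\tilde U}x).
$$
Their averages are $F$ and $\hat g$. One query gives $F_n(x)$ and $\hat g_n(x)$. Put $\Lambda=8L$. By Lemma A.2, the function $h_n(x)=\frac\Lambda2\|x\|^2-F_n(x)$ is convex on the whole tangent space, and $v_n(x)=\Lambda x-\hat g_n(x)$ is a subgradient of it.

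For an integer $t\ge1$, let $2^{k(t)}$ be the largest power of two that divides $t$, and let $t^-=t-2^{k(t)}$. For epochs of length $m$, set
$$
\eta=\frac{\epsilon}{72\Lambda},\qquad R=m\eta,\qquad S=\Big\lceil\frac{\Delta}{m\Lambda\eta^2}\Big\rceil,\qquad J=1+\lfloor\log_2m\rfloor .
$$
The estimate $\xi_t$ of $\hat g(x_t)$ corrects an earlier estimate $\xi_{t'}$:
$$
\xi_t=\xi_{t'}+\Lambda(x_t-x_{t'})-\frac1{b_t}\sum_{i=1}^{b_t}\frac{v_{n_i}(x_t)-v_{n_i}(x_{t'})}{Np_{n_i}}. \tag{2}
$$
The indices $n_i$ are fresh independent draws from a distribution $(p_n)$. Uniform sampling with $t'=0$ gives the SVRG estimator.

**Sampling weights from probes.** Let $\mathcal T=\{2R,R,R/2,\dots,\rho_0\}$, where $\rho_0$ is the first term that is at most $R/\sqrt D$. Draw $\ell=\lceil6\log(12SN|\mathcal T|)\rceil$ independent uniform unit vectors $u_1,\dots,u_\ell$, and put $P=\ell|\mathcal T|$. The *probes* are the points $\pm z_{\rho,l}$, where $z_{\rho,l}=2\rho\sqrt D\,u_l$ and $\rho\in\mathcal T$, together with $-R\hat g(0)/\|\hat g(0)\|$. Here and below, the normalization of a zero vector is an arbitrary unit vector. Define
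$$
\Theta_n=\Lambda+\sum_{\rho\in\mathcal T}\sum_{l=1}^{\ell}\frac{\Lambda\|z_{\rho,l}\|^2+2F_n(0)-F_n(z_{\rho,l})-F_n(-z_{\rho,l})}{\rho^2}. \tag{3}
$$

**Proposed algorithm (R-PVRG).** The algorithm has three options.

| | option I | option II | option III |
|---|---|---|---|
| $m$ | $\lceil G/(\sqrt D\epsilon)\rceil$ | $\lceil N^{1/2}D^{-3/4}\rceil$ | $\lceil(N/D)^{1/3}\rceil$ |
| $p_n$ | $1/N$ | $\propto\Theta_n$ | $\propto\Theta_n$ |
| $\xi_0$ | mean of $\lceil4G^2/(\Lambda\eta)^2\rceil$ uniform samples $\hat g_n(0)$ | $\hat g(0)$ | $\hat g(0)$ |
| $t'$ | $t^-$ | $t^-$ | $0$ |
| $b_t$ | $2^{k(t)}\lceil48J\sqrt DG/(\Lambda\eta)\rceil$ | $2^{k(t)}\lceil2000JPD^{3/2}m\rceil$ | $2000P^2Dm^2$ |

**Algorithm 1.** Set $\tilde U^0=U^0$. For $s=1,\dots,S$, take $\tilde U=\tilde U^{s-1}$ and $x_0=0$, and do the following.

1. (Options II and III only.) Query all losses at $0$ and at all probes, and compute (3). Let $z$ be the probe with the least value of $F$. If $F(z)\le F(0)-\Lambda R^2$, then *jump*: set $x_1=\dots=x_{m-1}=0$ and $x_m=z$, and go to step 3.
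2. For $t=0,\dots,m-1$, compute $\xi_t$ and toss a fair coin. On heads, set $x_{t+1}=x_t-\eta\,\xi_t/\|\xi_t\|$. On tails, set $x_{t+1}=x_t+\eta u$ with a fresh uniform unit vector $u$.
3. Set $U^s_t={\rm Exp}_{\tilde U}x_t$ for $t<m$, and $\tilde U^s={\rm Exp}_{\tilde U}x_m$.

Return one of the $Sm$ points $U^s_t$, chosen uniformly at random.

## 4 Main result: complexity analysis

The following lemma takes the place of Lipschitz continuity. With $u$ a uniform unit vector, define
$$
W(x,y)=\frac1N\sum_{n}\|v_n(y)-v_n(x)\|,\qquad A(x)=F(x)+\tfrac\Lambda2\eta^2-\mathbb E F(x+\eta u).
$$

**Lemma 1.** *We have $A(x)\ge0$. If $\|y-x\|\le\eta$, then*
$$
W(x,y)\le\frac{\sqrt{2\pi D}}{\eta}\Big(A(x)+\Lambda\eta^2+\eta\|\hat g(x)\|+\eta\|\hat g(y)\|\Big).
$$

*Proof.* Let $B_n(z)=h_n(x+z)-h_n(x)-\langle v_n(x),z\rangle$. This function is convex and nonnegative, and $w_n=v_n(y)-v_n(x)$ is a subgradient of it at $y-x$. Hence $B_n(z)\ge\langle w_n,z\rangle-\langle w_n,y-x\rangle$. Since also $B_n(z)\ge0$ and $\langle w_n,y-x\rangle\ge0$,
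$$
\langle w_n,z\rangle_+\le B_n(z)+\langle w_n,y-x\rangle\qquad\text{for all }x,y,z. \tag{4}
$$
For a standard Gaussian vector $\gamma$, we have $\sqrt{2/\pi}=\mathbb E\|\gamma\|\,\mathbb E|u_1|\le\sqrt D\,\mathbb E|u_1|$. Therefore $\mathbb E\langle w_n,\eta u\rangle_+\ge\eta\|w_n\|/\sqrt{2\pi D}$. Put $z=\eta u$ in (4) and average over $u$ and $n$. The first term on the right becomes $A(x)$, which is thus nonnegative. The second becomes $\Lambda\|y-x\|^2-\langle\hat g(y)-\hat g(x),y-x\rangle$. ∎

We now state the upper bounds.

**Theorem 2.** *Let Assumption 1 hold, with $\epsilon\le\min\{G,L\}$ and $K\ge1$. In each case below, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $2/3$.*

*(a) Option I uses $O\big((G^2\epsilon^{-2}+\sqrt D\,GL\Delta\epsilon^{-3})\log^2(2G/\epsilon)\big)$ queries.*

*(b) If $D^{3/2}\le N\le G^2/\epsilon^2$, option II uses $\tilde O(N+N^{1/2}D^{3/4}K)$ queries.*

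*(c) If $D\le N\le G^2/\epsilon^2$, option III uses $\tilde O(N+N^{2/3}D^{1/3}K)$ queries.*

*Proof.* The variance of (2) is bounded by the decrease that the epoch achieves. For (a) this follows from Lemma 1. For (b) and (c) it also uses the probes. See Section B. ∎

If $N>G^2/\epsilon^2$, bound (a) is $\tilde O(N+\sqrt{ND}\,K)$. If $N<D$, R-SD uses $O(NK)$ queries. So, for every $N$, inequality (1) alone gives the complexity
$$
\tilde O\Big(N+\min\{N^{1/2}D^{3/4},\,N^{2/3}D^{1/3}\}\,\frac{L\Delta}{\epsilon^2}\Big). \tag{5}
$$
The proof applies equally in $\mathbb R^D$, where options II and III need no bound $G$ at all. The constants of Section 2 give the following consequence.

**Corollary 3.** *Let $Q_1,\dots,Q_N\in{\rm Gr}(r,d)$ be arbitrary, and let $\epsilon\le1$. From any initial point, one can find $U$ with $\|\frac1N\sum_n{\rm Log}_UQ_n\|\le\epsilon$, with probability at least $2/3$, by evaluating*
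$$
\tilde O\big(\min\{N+\sqrt N\,r^{7/4}d^{3/4}\epsilon^{-2},\ r^2\sqrt d\,\epsilon^{-3}\}\big)
$$
*logarithm mappings.*

The last theorem shows that a dependence on the dimension is unavoidable.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Put $\bar N=\min\{N,G^2/\epsilon^2\}$ and $\bar D=\min\{D,\bar N\}$. Suppose that*
$$
G\le c_0L,\qquad\Delta\le c_0L,\qquad K\ge C_0\sqrt{\bar N/\bar D},\qquad\bar D\ge C_0\log^2(2+\bar NK).
$$
*Then every randomized algorithm that finds an $\epsilon$-stationary point with probability at least $1/2$, for all problems on ${\rm Gr}(r,d)$ that satisfy Assumption 1, makes at least $c_0\sqrt{\bar N\bar D}\,K$ queries in the worst case.*

*Proof.* The hard function has a long hidden descent path. Each stage of the path is revealed only after $\Omega(\bar N)$ queries. The stages reuse coordinates like the digits of a binary counter, which keeps the dimension small. See Section C. ∎

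## 5 Complexity comparisons

The table gives the number of queries divided by $K$, up to logarithmic factors, under the conditions of Theorem 4.

| Regime | Better of R-SD and R-SGD | Best upper bound | Lower bound |
|---|---|---|---|
| $\bar N\le D$ | $\bar N$ | $\bar N$ | $\bar N$ |
| $D<G^2/\epsilon^2\le N$ | $G^2/\epsilon^2$ | $\sqrt D\,G/\epsilon$ | $\sqrt D\,G/\epsilon$ |
| $D<N<G^2/\epsilon^2$ | $N$ | $\min\{N^{1/2}D^{3/4},N^{2/3}D^{1/3},\sqrt D\,G/\epsilon\}$ | $\sqrt{ND}$ |

In the first row, no algorithm improves on the two classical methods. In the second, option I is optimal. In the third, the exponents of $N$ and $\epsilon$ in Theorem 2(b) are optimal, but a factor of at most $D^{1/4}$ remains between the bounds. We have not closed this gap.

The lower bound concerns the class in Assumption 1, so a method that uses the special form of the Karcher loss might be faster. All guarantees concern stationary points, and we report no numerical experiments.

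## 6 Conclusion

Variance reduction does not need continuous gradients. The descent inequality gives the smooth rates $\sqrt N\epsilon^{-2}$ and $\epsilon^{-3}$, at a price that is polynomial in the dimension. For large $N$ this price is $\sqrt D$, up to logarithms. In particular, the Karcher mean problem on the Grassmann manifold admits variance reduction with no restriction on the data or on the initial point.

---

# Supplementary material

## A Geometry of the pullback

We use the following elementary fact. Let $\phi:\mathbb R\to\mathbb R$ be continuous, and suppose that at every $t$ there is a slope $a_t$ with
$$
\phi(t+s)\le\phi(t)+a_ts+\tfrac\lambda2s^2+o(s^2). \tag{A.1}
$$
Then (A.1) holds for all $s$ without the remainder. Indeed, for $\lambda'>\lambda$, the function $\phi(t)-\lambda't^2/2$ minus any affine function has no local minimum, so it is concave. Hence $\phi(t)-\lambda t^2/2$ is concave, and its local supergradients are global.

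**Lemma A.1.** *Let $c(t)={\rm Exp}_U(\xi+t\zeta)$, and let $\ddot c$ be its covariant acceleration. Then*
$$
(1-\|\xi\|)\|\zeta\|\le\|\dot c(0)\|\le\|\zeta\|,\qquad\|\ddot c(0)\|_*\le4\|\zeta\|^2 .
$$

*Proof.* Put $\Omega=\xi U^T-U\xi^T$ and $Z=\zeta U^T-U\zeta^T$. Then $\|\Omega\|_2\le\|\xi\|$ and $\|Z\|^2=2\|\zeta\|^2$. The curve is represented by $Y(t)=e^{\Omega+tZ}U$, and
$$
\dot Y(0)=e^\Omega XU,\qquad X=\int_0^1e^{-s\Omega}Ze^{s\Omega}\,ds .
$$
The matrix $X$ is skew, with $\|X\|\le\|Z\|$ and $\|X-Z\|\le\int_0^12s\|\Omega\|_2\|Z\|\,ds\le\|\xi\|\|Z\|$. Every skew matrix $X'$ satisfies $\|(I-UU^T)X'U\|\le\|X'\|/\sqrt2$. Since $\|\dot c(0)\|=\|(I-UU^T)XU\|$ and $(I-UU^T)ZU=\zeta$, the first claim follows.

The embedding $Y\mapsto YY^T$ is isometric up to a constant factor. So $\ddot c$ is the tangential part of the second derivative of $YY^T$, namely
$$
\ddot c=(I-YY^T)\ddot Y+2(I-YY^T)\dot Y\,(\dot Y^TY).
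$$
By Duhamel's formula,
$$
\ddot Y(0)=2\iint_{0\le s\le s'\le1}e^{s\Omega}Ze^{(s'-s)\Omega}Ze^{(1-s')\Omega}U\,ds\,ds',
$$
which has nuclear norm at most $\|Z\|^2$. The second term of $\ddot c$ has nuclear norm at most $2\|(I-YY^T)\dot Y\|\|Y^T\dot Y\|\le\|\dot Y\|^2\le\|Z\|^2$. ∎

**Lemma A.2.** *Inequality (1) implies $\|g_n\|_2\le\pi L/2$, and hence $\|g_n-g\|\le\pi\sqrt rL$. Under Assumption 1, for every snapshot and all $x,y$,*
$$
F_n(y)\le F_n(x)+\langle\hat g_n(x),y-x\rangle+\tfrac\Lambda2\|y-x\|^2,\qquad\|\hat g_n(x)-\hat g(x)\|\le G. \tag{A.2}
$$
*If $\|x\|\le1/2$, then $\|g({\rm Exp}_{\tilde U}x)\|\le2\|\hat g(x)\|$.*

*Proof.* Choose a unit tangent vector $\xi$ of rank one with $\langle g_n(U),\xi\rangle=-\|g_n(U)\|_2$. Its geodesic returns to the subspace $U$ at time $\pi$. So (1) gives $0\le-\pi\|g_n(U)\|_2+L\pi^2/2$.

Let $\zeta=y-x$ and $c(t)={\rm Exp}_{\tilde U}(x+t\zeta)$. Insert ${\rm Log}_{c(t)}c(t+s)=s\dot c+\frac{s^2}2\ddot c+O(s^3)$ in (1). This gives (A.1) for $\phi=f_n\circ c$, with slope $\langle\hat g_n(x+t\zeta),\zeta\rangle$ and $\lambda=\Lambda\|\zeta\|^2$, because
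$$
L\|\dot c\|^2+\|g_n\|_2\|\ddot c\|_*\le(1+2\pi)L\|\zeta\|^2 .
$$
This proves the first part of (A.2). The remaining claims follow from the bounds on $\|\dot c\|$ in Lemma A.1. ∎

## B Upper bound analysis

Fix an epoch. Let $B_n(z)=h_n(z)-h_n(0)-\langle v_n(0),z\rangle\ge0$ and $\bar\Theta=\frac1N\sum_n\Theta_n$. The numerator in (3) equals $B_n(z_{\rho,l})+B_n(-z_{\rho,l})$. Call the probes *valid* if
$$
\max_{\|z\|\le\rho}B_n(z)\le\Theta_n\rho^2\qquad\text{for all }n\text{ and all }\rho\in\mathcal T .
$$

**Lemma B.1.**

*(i) Given the past, the probes are valid with probability at least $1-1/(12S)$.*

*(ii) If the epoch jumps, then $R\|\hat g(0)\|\le\frac32(F(0)-F(x_m))$. Otherwise, $\|\hat g(0)\|\le\frac32\Lambda R$ and $\bar\Theta\le13\Lambda DP$.*

*(iii) If the probes are valid and $\|x\|\le R$, then $w_n=v_n(x)-v_n(0)$ satisfies*
$$
\|w_n\|\le4\Theta_nR,\qquad\|w_n\|^2\le8\Theta_n\langle w_n,x\rangle+4\Theta_n^2R^2/D .
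$$

*Proof.* (i) Fix $n$ and $\rho$. Let $z^*$ attain the maximum, and let $w$ be a subgradient of $B_n$ at $z^*$. Then $B_n(z)\ge B_n(z^*)+\langle w,z\rangle-\rho\|w\|$ for all $z$. Thus one of $B_n(\pm z_{\rho,l})$ is at least $B_n(z^*)$ whenever $\langle w,u_l\rangle^2\ge\|w\|^2/(4D)$. A coordinate of a uniform unit vector has second moment $1/D$ and fourth moment at most $3/D^2$. By the Paley–Zygmund inequality, this event has probability at least $3/16$. So all $\ell$ trials fail with probability at most $e^{-\ell/6}$. Take a union bound over $n$ and $\rho$.

(ii) Let $\delta$ be the decrease of $F$ at the best probe. By (A.2), the gradient probe gives $R\|\hat g(0)\|\le\delta+\Lambda R^2/2$. The epoch jumps exactly when $\delta\ge\Lambda R^2$, which gives both bounds on $\hat g(0)$. Since $\rho_0>R/(2\sqrt D)$, we have $\|z_{\rho,l}\|\ge R$. Without a jump, each numerator in (3) therefore has average at most
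$$
\Lambda\|z_{\rho,l}\|^2+2\Lambda R^2\le3\Lambda\|z_{\rho,l}\|^2=12\Lambda D\rho^2 .
$$

(iii) Inequality (4) for the pair $(0,x)$, with $z=\rho w_n/\|w_n\|$, gives
$$
\rho\|w_n\|\le\Theta_n\rho^2+\langle w_n,x\rangle\qquad(\rho\in\mathcal T).
$$
The choice $\rho=2R$ proves the first bound. If $\|w_n\|<2\Theta_n\rho_0$, the second bound holds because $\langle w_n,x\rangle\ge0$. Otherwise $\rho_0\le\|w_n\|/(2\Theta_n)\le2R$, so some $\rho\in\mathcal T$ lies between $\|w_n\|/(4\Theta_n)$ and $\|w_n\|/(2\Theta_n)$. For this $\rho$, we get $\langle w_n,x\rangle\ge\rho\|w_n\|/2\ge\|w_n\|^2/(8\Theta_n)$. ∎

In the next two lemmas, expectations are conditional on the past and on the probes. In options II and III, the probes are assumed valid. All iterates of step 2 satisfy $\|x_t\|\le R$, so the expectations are finite. Put
$$
e_t=\xi_t-\hat g(x_t),\qquad Z=\sum_{t=0}^{m-1}\mathbb E\big[A(x_t)+\eta\|\hat g(x_t)\|+\Lambda\eta^2\big].
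$$

**Lemma B.2.** *In an epoch without a jump, $\sum_{t<m}\mathbb E\|e_t\|^2\le\Lambda Z/2$.*

*Proof.* By (2), $e_t=e_{t'}+\delta_t$, where $\delta_t$ has mean zero given everything that precedes its batch. Write $w_n=v_n(x_t)-v_n(x_{t'})$, with average $\bar w$.

*Options I and II.* The conditional variance of one sample in (2) is at most $\Gamma W(x_{t^-},x_t)$, where $\Gamma$ is as follows. In option I, the variance is $\frac1N\sum_n\langle w_n-\bar w,w_n\rangle$, and $\|w_n-\bar w\|\le2G$. So we take $\Gamma=2G$. In option II, it is at most $\frac{\bar\Theta}N\sum_n\|w_n\|^2/\Theta_n$, and $\|w_n\|\le8\Theta_nR$ by Lemma B.1. So we take $\Gamma=8R\bar\Theta\le104\Lambda DPm\eta$.

Write $b_t=2^{k(t)}b$. The error $e_t$ is the sum of $e_0$ and of the $\delta_\tau$ over the chain $\tau=t,t^-,t^{--},\dots$. These terms are orthogonal in $L^2$. An index $\tau\ge1$ lies in the chain of $t$ exactly when $\tau\le t<\tau+2^{k(\tau)}$. Hence
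$$
\sum_{t<m}\mathbb E\|e_t\|^2\le m\,\mathbb E\|e_0\|^2+\frac\Gamma b\sum_{\tau=1}^{m-1}\mathbb EW(x_{\tau^-},x_\tau).
$$
The function $W$ obeys the triangle inequality. For each of the at most $J$ values of $k(\tau)$, the intervals $(\tau^-,\tau]$ are disjoint. With Lemma 1, the last sum is therefore at most
$$
J\sum_{t=0}^{m-2}\mathbb EW(x_t,x_{t+1})\le\frac{2J\sqrt{2\pi D}}\eta Z\le\frac{6J\sqrt D}\eta Z .
$$
In option I, $m\,\mathbb E\|e_0\|^2\le m\Lambda^2\eta^2/4\le\Lambda Z/4$ and $6J\sqrt D\,\Gamma/(b\eta)\le\Lambda/4$. In option II, $e_0=0$ and $6J\sqrt D\,\Gamma/(b\eta)\le\Lambda/2$.

*Option III.* Here $t'=0$, $e_0=0$ and $\langle\bar w,x_t\rangle\le\frac52\Lambda R^2+R\|\hat g(x_t)\|$. By Lemma B.1, the conditional variance of $\xi_t$ is at most
$$
\frac{\bar\Theta}{b_t}\Big(8\langle\bar w,x_t\rangle+\frac{4\bar\Theta R^2}D\Big)\le\frac{13\Lambda DP}{b_t}\big(72P\Lambda R^2+8R\|\hat g(x_t)\|\big)\le\frac\Lambda2\big(\Lambda\eta^2+\eta\|\hat g(x_t)\|\big).
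$$
Take expectations and sum over $t$. ∎

**Lemma B.3.** *With or without a jump,*
$$
\eta\sum_{t<m}\mathbb E\|\hat g(x_t)\|\le4\big(F(0)-\mathbb EF(x_m)\big)+5m\Lambda\eta^2 .
$$

*Proof.* For a jump, this follows from Lemma B.1(ii). Otherwise, consider one step. We have $\langle\hat g(x_t),\xi_t/\|\xi_t\|\rangle\ge\|\hat g(x_t)\|-2\|e_t\|$. So on heads, (A.2) gives
$$
F(x_{t+1})-F(x_t)\le-\eta\|\hat g(x_t)\|+2\eta\|e_t\|+\tfrac\Lambda2\eta^2 .
$$
On tails, the expected change is $\frac\Lambda2\eta^2-A(x_t)$. Average the two cases, use $\eta\|e_t\|\le\frac\Lambda2\eta^2+\frac1{2\Lambda}\|e_t\|^2$, and sum over $t$. By Lemma B.2,
$$
\mathbb EF(x_m)-F(0)\le-\frac Z2+\frac32m\Lambda\eta^2+\frac1{2\Lambda}\sum_{t<m}\mathbb E\|e_t\|^2\le-\frac Z4+\frac32m\Lambda\eta^2 .
$$
The claim follows because $A\ge0$. ∎

**Proof of Theorem 2.** In all three cases, $m\le\lceil G/(\sqrt D\epsilon)\rceil$. Since $G\le\pi\sqrt DL$ and $\epsilon\le L$, we get $R\le(1+\pi)/576<1/2$. So $\|g(U^s_t)\|\le2\|\hat g(x_t)\|$ by Lemma A.2.

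Let $\mathcal G_s$ be the event that the probes of epochs $1,\dots,s$ are valid. In option I, it is the sure event. Multiply the inequality of Lemma B.3 for epoch $s$ by $1_{\mathcal G_s}$, take expectations, and sum. The events decrease with $s$, so $\sum_s1_{\mathcal G_s}(f(\tilde U^{s-1})-f(\tilde U^s))$ telescopes and is at most $\Delta$. The output $U$ thus satisfies
$$
\mathbb E\big[1_{\mathcal G_S}\|g(U)\|\big]\le2\Big(\frac{4\Delta}{Sm\eta}+5\Lambda\eta\Big)\le18\Lambda\eta=\frac\epsilon4 .
$$
By Markov's inequality and Lemma B.1(i), the failure probability is at most $\frac14+\frac1{12}=\frac13$.

To count queries, note that $S=O(1+K/m)$ and $\sum_{1\le t<m}2^{k(t)}\le Jm$. An epoch costs

- $O(J^2m\sqrt D\,G/\epsilon)$ queries in option I,
- $O(NP+J^2PD^{3/2}m^2)=O(J^2PN)$ queries in option II,
- $O(NP+P^2Dm^3)=O(P^2N)$ queries in option III.

Multiplying by $S$ gives (a), (b) and (c). ∎

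## C Lower bound analysis

We build a hard problem in $\mathbb R^D$ and then place it on $\mathcal M$. Apart from $k(t)$, $t^-$ and the symbols of Section 2 and Theorem 4, notation is local to this section. The letters $c$ and $C$ denote absolute constants.

Fix positive integers $p\le D/2$, $M$ and $T$ with $pM\le N$, and put
$$
\mu=\sqrt M,\quad J=1+\lfloor\log_2T\rfloor,\quad a=400,\quad\alpha=1/20,\quad\epsilon_0=10^{-4}.
$$
A point of $\mathbb R^D$ is a pair $(x,y)$. Here $y\in\mathbb R^p$, and $x$ consists of blocks $x_{[0]},\dots,x_{[J-1]}$, each of dimension at least $D'=\lfloor D/(2J)\rfloor$. Set
$$
\omega_k=\min\{2^k,\mu\},\qquad|x|^2=\sum_k\omega_k\|x_{[k]}\|^2,\qquad H_k=a2^{k/2},\qquad a_k=H_k/\sqrt{\omega_k}\ge a .
$$

**The path.** For $1\le t\le T$, let $\kappa_t$ be an independent uniform unit vector in block $k(t)$. Define the *stations*
$$
\gamma_0=0,\qquad\gamma_t=\gamma_{t^-}+a_{k(t)}\kappa_t .
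$$
Block $k$ of $\gamma_t$ has norm $a_k$ if binary digit $k$ of $t$ is one, and it vanishes otherwise. Distinct stations are thus at distance at least $a$.

With $k=k(t)$, *stage $t$* consists of the two segments
$$
\gamma_{t-1}\ \to\ \gamma_{t-1}+a_k\kappa_t\ \to\ \gamma_t .
$$
The first fills block $k$, and the second empties the lower blocks. The second is constant if $k=0$. Each has $|\cdot|$-length at most $H_k$, and we cut each into $\lceil H_k\rceil$ equal steps. This gives points $c_0=0,c_1,c_2,\dots$ with $|c_{j+1}-c_j|\le1$. Let $j_t$ be the last index of stage $t$, so that $c_{j_t}=\gamma_t$, and let $j_0=0$. At most $2^{k-i}$ integers $\tau\in(t^-,t]$ have $k(\tau)=i$, so
$$
j_t-j_{t^-}\le\sum_{i\le k}2^{k-i}\cdot3H_i\le11a2^k. \tag{C.1}
$$
Consequently $j_T\le11aT$. Also $\|c_j\|^2\le\sum_ka_k^2\le a^2(J+2T/\mu)$.

**The losses.** Let $z_{t,i,l}$ be independent uniform signs, for $0\le t<T$, $i\le p$ and $l\le M$. Write $\tilde y_i=\sqrt p\,y_i$, and put
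$$
\theta_{t,i}=\frac1\mu\sum_lz_{t,i,l},\qquad q_t(y)=\frac1p\sum_i\theta_{t,i}\tanh\tilde y_i .
$$
Fix a smooth $\chi:\mathbb R\to[0,100]$ that equals $100$ on $(-\infty,1/200]$ and $0$ on $[1/100,\infty)$. Set $\chi_j(y)=\chi(q_{t-1}(y))$ if $j_{t-1}<j<j_t$, and set $\chi_{j_t}=0$. Define
$$
\varphi(w;b)=\tfrac12\|w-b\|^2+\alpha\|b\|\big(\sqrt{\|b\|^2+\|w-b\|^2}-\|b\|\big),
$$
$$
\Pi_j(x,y)=\sum_k\omega_k\,\varphi(x_{[k]};c_{j,[k]})-5j+\chi_j(y),\qquad\Phi=\min_{0\le j\le j_T}\Pi_j+\tfrac12\|y\|^2 .
$$
We have $0\le\varphi\le\|w-b\|^2$, $\nabla^2_w\varphi\preceq2I$, and $\nabla_w\varphi=\nu(w-b)$ with a scalar $\nu\in[1,2]$. With $\lambda(w;b)=\alpha\|b\|\|w\|-\langle w,b\rangle$, the triangle inequality gives
$$
0.4\|b\|^2\le\varphi(w;b)-\varphi(w;0)-\lambda(w;b)\le0.55\|b\|^2. \tag{C.2}
$$

Fix a smooth radial function $\psi$ with values in $[0,1]$ that equals $1$ on the unit ball and $0$ outside the ball of radius $5$. Choose it with $\|\nabla\psi\|\le1/2$ and $\|\nabla^2\psi\|_2\le C$. The functions $\psi(x-\gamma_t)$ have disjoint supports. Let
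$$
E_{i,l}=\mu\Big[-\sum_{t<T}\psi(x-\gamma_t)z_{t,i,l}\tanh\tilde y_i-3\log\cosh\tilde y_i+\frac3p\sum_{i'}\log\cosh\tilde y_{i'}\Big].
$$
Assign each pair $(i,l)$ to $N'=\lfloor N/(pM)\rfloor$ indices $n$. For these, put $F_n=\Phi+\beta E_{i,l}$, where $\beta=N/(pMN')\in[1,2]$. For the remaining indices, put $F_n=\Phi$. The average is
$$
F=\Phi-\sum_{t<T}\psi(x-\gamma_t)\,q_t(y).
$$
Call $j$ *active* at a point if it attains the minimum in $\Phi$. Let $\hat g_n$ be the gradient of the smooth branch of $F_n$ given by the least active index, and let $\hat g$ be the average of the $\hat g_n$.

Call the signs *regular* if, for every $t$, we have $\frac1p\sum_i\theta_{t,i}^2\le2$, and $|\theta_{t,i}|\ge1/2$ for at least $p/8$ indices $i$. The $\theta_{t,i}$ are independent and sub-Gaussian with variance one. By Paley–Zygmund, $\mathbb P(|\theta_{t,i}|\ge1/2)\ge3/16$. The inequalities of Bernstein and Hoeffding then show that the signs are regular with probability at least $1-2Te^{-cp}$. In that case $|q_t|\le\sqrt2$ and $\|\nabla q_t\|\le\sqrt2$.

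**Lemma C.1.** *Let the signs be regular, and put $\rho=C\sqrt{J+T/\mu}$ for a large enough $C$.*

*(i) Every branch of $F_n$ has Hessian at most $C\mu I$, and $\|\hat g_n(w)\|\le C\mu(\|w\|+\rho+\sqrt p)$. The function $F_n-F$ is smooth, vanishes at $0$, and has gradient norm at most $C\sqrt{pM}$. Also $F(0)\le0$ and $F\ge-CT$.*

*(ii) If $\|\hat g(w)+\sigma w\|\le1$ for some $\sigma\ge0$, then $\|w\|\le\rho$.*

*(iii) If $\|\hat g(x,y)\|\le\epsilon_0$, then $\|x-\gamma_T\|\le1$.*

*Proof.* (i) The Hessian of $\Pi_j$ is at most $C\mu I$, because $\omega_k\le\mu$ and $\|\nabla^2q_t\|_2\le2\max_i|\theta_{t,i}|\le2\mu$. Put $\varsigma={\rm sech}^2\tilde y_i\le1$, and note that $|\tanh''|\le2\,{\rm sech}^2$. The Hessian form of $E_{i,l}/\mu$ in a direction $(u,v)$ is at most
$$
C\|u\|^2+\varsigma\sqrt p\,\|u\||v_i|+2\varsigma pv_i^2-3\varsigma pv_i^2+3\|v\|^2\le C(\|u\|^2+\|v\|^2).
$$
Moreover, $\|\nabla E_{i,l}\|\le8\mu\sqrt p$ and $E_{i,l}(0)=0$. The other claims follow from these facts, from $\Pi_0(0)=0$, and from the bounds on $\|c_j\|$ and $j_T$.

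(ii) Let $w=(x,y)$, and let $j$ be the least active index. In each block,
$$
(\omega_k\nu_k+\sigma)x_{[k]}=\omega_k\nu_kc_{j,[k]}+e_{[k]},
$$
where $\nu_k\ge1$ and $\|e\|\le1+\sqrt2/2$. Hence $\|x\|\le\|c_j\|+2$. The $y$-component gives $(1+\sigma)\|y\|\le C$.

(iii) Let $j$ be the least active index. Then $|x-c_j|\le\|\nabla_x\Pi_j\|\le\epsilon_0+\sqrt2/2\le1$. It suffices to show that $j=j_T$. Suppose not. Then $|x-c_{j+1}|\le2$, so
$$
\Pi_{j+1}-\Pi_j\le4-5+\chi_{j+1}(y)-\chi_j(y).
$$
This contradicts the activity of $j$ if $\chi_{j+1}(y)\le\chi_j(y)$. That inequality holds by definition unless $j=j_t$ for some $t<T$.

In the remaining case, $\psi(x-\gamma_t)=1$, and the $y$-component of $\hat g$ is $y-\nabla q_t(y)$. So the numbers $e_i=\tilde y_i-\theta_{t,i}\,{\rm sech}^2\tilde y_i$ satisfy $\frac1p\sum_ie_i^2\le\epsilon_0^2$. By symmetry, consider a coordinate with $\theta_{t,i}\ge0$.

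- If $\tilde y_i<0$, then $|\tilde y_i|\le|e_i|$. Hence $\theta_{t,i}\tanh\tilde y_i\ge-|\theta_{t,i}e_i|$ in all cases.
- If $\theta_{t,i}\ge1/2$ and $|e_i|<1/5$, then $\tilde y_i\ge1/5$, because ${\rm sech}^2(1/5)>0.96$. Hence $\theta_{t,i}\tanh\tilde y_i\ge1/11$.

At most $25\epsilon_0^2p$ coordinates have $|e_i|\ge1/5$. Therefore
$$
q_t(y)\ge\tfrac1{11}\big(\tfrac18-25\epsilon_0^2\big)-\sqrt2\,\epsilon_0>\tfrac1{100}.
$$
So $\chi_{j+1}(y)=0$, and we again have a contradiction. ∎

Call $(x,y)$ *$s$-safe* if, for all $t$ with $s<t\le T$,
$$
\langle x,\kappa_t\rangle\le\alpha\|x_{[k(t)]}\|\qquad\text{and}\qquad q_{t-1}(y)\le1/200 .
$$

**Lemma C.2.** *At an $s$-safe point, no index $j>j_s$ is active, and $\|x-\gamma_t\|>5$ for all $t>s$.*

*Proof.* Fix $t>s$, and let $k=k(t)$. If $\|x-\gamma_t\|\le5$, then $\langle x,\kappa_t\rangle\ge a_k-5>\alpha(a_k+5)\ge\alpha\|x_{[k]}\|$, which is excluded.

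Safety gives $\lambda(x_{[k]};b\kappa_t)\ge0$ for all $b\ge0$. Let $j_{t-1}<j\le j_t$. If $j$ belongs to the first segment, put $H=|c_j-\gamma_{t-1}|$. Then $j-j_{t-1}\le2H$ and $\chi_j(y)=100$. By (C.2),
$$
\Pi_j-\Pi_{j_{t-1}}\ge0.4H^2-10H+100>0 .
$$

If $j$ belongs to the second segment, then $c_j=\gamma_t+\tau(\gamma_{t-1}-\gamma_{t^-})$ with $\tau\in[0,1]$. Put
$$
V=|\gamma_{t-1}-\gamma_{t^-}|^2\le H_k^2,\qquad\Sigma=\sum_{i<k}\omega_i\,\lambda(x_{[i]};\gamma_{t-1,[i]}).
$$
By (C.1), $5(j-j_{t^-})\le0.14H_k^2$. The function $\lambda$ is positively homogeneous in its second argument, so (C.2) gives
$$
\Pi_j-\Pi_{j_{t^-}}\ge0.26H_k^2+0.4\tau^2V+\tau\Sigma,\qquad\Pi_{j_{t-1}}-\Pi_{j_{t^-}}\le0.55V+\Sigma .
$$
Since $0.55\tau-0.4\tau^2\le0.19$, it follows that $\Pi_j>\tau\Pi_{j_{t-1}}+(1-\tau)\Pi_{j_{t^-}}$. In both cases, $j$ is not active. ∎

**Lemma C.3.** *Let $m=\lfloor10^{-6}pM\rfloor$, and suppose that $p,D'\ge C\log(2pMT)$ for a large enough $C$. For every randomized algorithm that makes fewer than $mT$ queries, there is an instance with regular signs on which its output $w$ satisfies $\|\hat g(w)\|>\epsilon_0$ with probability at least $0.9$.*

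*Proof.* Fix the random seed of the algorithm, and count its output as a final query. Split the queries into rounds $s=0,\dots,T-1$ of at most $m$ queries each.

Consider a simulated run. In round $s$, it answers with the minimum in $\Phi$ restricted to $j\le j_s$ and the sum in $E_{i,l}$ restricted to $t\le s$. Such an answer depends only on $\kappa_1,\dots,\kappa_s$, on the signs with first index below $s$, and on at most one sign $z_{s,i,l}$. We call that sign revealed.

Let $(x,y)$ be a query of round $s$ in this run. It is independent of $\kappa_t$ for $t>s$. By concentration on the sphere, each inequality $\langle x,\kappa_t\rangle\le\alpha\|x_{[k(t)]}\|$ fails with probability at most $e^{-\alpha^2D'/2}$.

For $t\ge s$, split
$$
q_t(y)=\frac1{p\mu}\sum_{i,l}z_{t,i,l}\tanh\tilde y_i
$$
into its revealed and unrevealed terms. Given the history, the unrevealed signs are independent and uniform, and their squared coefficients sum to at most $1/p$. By Hoeffding's inequality, they contribute more than $1/400$ with probability at most $e^{-cp}$.

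Revealed terms occur only for $t=s$. They contribute at most $\frac1{p\mu}\sum_i|X_i|$, where $X_i$ is the sum over $l$ of the revealed signs $z_{s,i,l}$. For each fixed $\sigma\in\{\pm1\}^p$, the process $\sum_i\sigma_iX_i$ is a martingale with at most $m$ increments, each bounded by one. Apply the maximal Azuma inequality and a union bound over $\sigma$. The probability that this contribution exceeds $1/400$ at any time in the round is at most
$$
2^p\exp\Big(-\frac{p^2M}{2\cdot400^2\,m}\Big)\le e^{-p}.
$$

A union bound now shows that, with probability at least $0.9$, the signs are regular and every query of every round $s$ is $s$-safe. On this event, Lemma C.2 and induction show that the simulated and true runs coincide. The output then has $\|x-\gamma_T\|>5$, so $\|\hat g\|>\epsilon_0$ there by Lemma C.1(iii). Averaging over the seed and then fixing the instance proves the lemma. ∎

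**Proof of Theorem 4.** We choose a small constant $\delta$, then a much smaller constant $\delta'$, and finally $c_0$ small and $C_0$ large. The constants $C$ below do not depend on these choices. Put
$$
p=\lfloor\delta'\bar D\rfloor,\qquad M=\lfloor\bar N/\bar D\rfloor,\qquad T=\lfloor\delta'K/\mu\rfloor,\qquad h=\frac{\epsilon\mu}{\epsilon_0\delta L}.
$$
The hypotheses give $\epsilon\le G$, $T\ge1$, $J\le p$, and the conditions of Lemma C.3. They also give $mT\ge c_0\sqrt{\bar N\bar D}\,K$.

*Scaling.* Identify $T_{U^0}\mathcal M$ with $\mathbb R^D$. For regular signs, let
$$
\tilde F_n(\xi)=\frac{\epsilon h}{\epsilon_0}F_n(\xi/h),
$$
with average $\tilde F$. Lemma C.1(i) gives the following bounds.

- Every branch of $\tilde F_n$ has Hessian at most $C\delta L\,I$.
- $\tilde F(0)\le0$ and $\tilde F\ge-C\delta'\Delta/\delta\ge-\Delta$.
- $\tilde F_n-\tilde F$ vanishes at $0$ and has gradient norm at most $C\epsilon\sqrt{pM}\le C\sqrt{\delta'}\,G$.
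- $(h\rho)^2\le C(G^2+L\Delta)/(\delta L)^2$, so $h\rho<1/8$.
- On the ball $\|\xi\|\le1/2$, the values and gradients of $\tilde F_n$ are bounded by $C\delta L$.

*Transfer to the manifold.* Fix a smooth radial cutoff $\zeta$ with values in $[0,1]$ that equals $1$ for $\|\xi\|\le1/4$ and $0$ for $\|\xi\|\ge2/5$. Define
$$
f_n(U)=(\zeta\tilde F_n)({\rm Log}_{U^0}U)+\frac L4\Big({\rm dist}(U,U^0)-\frac18\Big)_+^2 .
$$

Write a geodesic in the ball of radius $1/2$ as $c(t)={\rm Exp}_{U^0}\xi(t)$. Its covariant acceleration vanishes, so Lemma A.1 gives $\|\dot\xi\|\le2\|\dot c\|$ and $\|\ddot\xi\|\le8\|\dot\xi\|^2$. At every point, the least active branch therefore yields a smooth function that touches the first term of $f_n$ from above. At that point, its gradient norm and its largest Hessian eigenvalue are at most $C\delta L$. By (A.1), the first term satisfies (1) with constant $C\delta L\le L/2$.

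At ${\rm Exp}_U\xi$, the second term is at most $\frac L4(\|\xi-{\rm Log}_UU^0\|-\frac18)_+^2$, with equality at $\xi=0$. This function of $\xi$ has an $(L/2)$-Lipschitz gradient.

Let $g_n(U)$ be the sum of the gradients of these two touching functions. Then (1) holds with constant $L$. Moreover, $\|g_n-g\|\le C\sqrt{\delta'}\,G\le G$ and $f(U^0)-\inf f\le\Delta$. So Assumption 1 holds.

*Stationary points.* Suppose that $\|g(U)\|\le\epsilon$. If ${\rm dist}(U,U^0)\ge1/4$, then $\|g(U)\|\ge L/16-C\delta L>c_0L\ge\epsilon$, which is impossible. So $U={\rm Exp}_{U^0}(hw)$ with $\|hw\|<1/4$. Apply the adjoint of ${\rm D\,Exp}_{U^0}$ to $g(U)$. This operator has norm at most one, and we obtain
$$
\|\hat g(w)+\sigma w\|\le\epsilon_0,
$$
where $\sigma\ge0$, and $\sigma=0$ if $\|hw\|\le1/8$. Lemma C.1(ii) gives $\|hw\|\le h\rho<1/8$. Hence $\|\hat g(w)\|\le\epsilon_0$.

Each query on $\mathcal M$ can be answered with at most one query to the Euclidean instance. An algorithm that succeeds with probability $1/2$ using fewer than $mT$ queries would therefore contradict Lemma C.3. ∎
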